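\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\ds}{\displaystyle}

\title{Finite Horizon Mean Field Games on Networks with\\
Hamiltonians of Power Growth and Unbounded Local Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study second order mean field games with finite horizon on a network, with
general Kirchhoff conditions and regular initial and terminal data. The
Hamiltonian is convex and grows like $|p|^q$ on every edge, for an arbitrary
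$q>1$. The coupling $F(x,m)$ is local. We construct a solution with bounded
density and bounded gradient of the value function in two situations. In the
first, $|F|=O(m^r)$ with $r<q/(q-1)$. In the second, $F$ is nondecreasing in $m$
and of comparable size over the network, with no upper bound on its growth; if
$q\ge5/2$, we also require $m^{-\kappa}F$ to be eventually nondecreasing for some
$\kappa>0$. Such a solution is unique when $F$ is nondecreasing, and it is
classical for $0<t<T$ when the Hamiltonian and the coupling are smooth.
\end{abstract}

\section{Introduction and main results}

Our starting point is the article \cite{ADLT2} of Achdou, Dao, Ley and Tchou on
mean field games (MFGs) on networks with a finite horizon. In the theory of Lasry
and Lions \cite{LL}, an equilibrium of a large population is described by a
backward Hamilton-Jacobi (HJ) equation coupled with a forward Fokker-Planck (FP)
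equation. On a network, both equations come with transmission conditions at the
vertices.

Stationary second order MFGs on networks were studied by Camilli and Marchi
\cite{CM}, then in \cite{ADLT1}, which allows general Kirchhoff conditions,
Hamiltonians of at most quadratic growth and local couplings bounded from below.
Quasi-stationary and first order models are treated in \cite{CM2} and
\cite{AMMT}. A particular evolutive model, which a change of unknowns reduces to
heat equations, is solved in \cite{CCM}. The main theorem of \cite{ADLT2} is, as
far as we know, the most general existence result for the evolutive second order
system. It requires a globally Lipschitz Hamiltonian and a coupling with at most
linear growth in $L^2$. Its regularity part excludes local couplings. Subquadratic
and quadratic Hamiltonians are left open there.

More is known on the torus. For $H=|p|^2/2$, the Hopf-Cole transform handles very
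general couplings \cite{CLLP}. For other Hamiltonians, smooth solutions were
obtained for power-like couplings by Gomes, Pimentel and S\'anchez-Morgado
\cite{GPS1,GPS2} and by Cirant and Goffi \cite{CG2}; see \cite{Ci,KZ} for further
progress on the HJ equation and \cite{Go} for a recent account. For increasing
couplings, these results rest on an estimate obtained by differentiating the system
in $x$. This is not available on a network, where translations do not preserve the
vertices and the coefficients jump. The usual gradient bound at a Kirchhoff
junction, see \cite{Mo}, is not available either: it starts from a bound on the
time derivative, hence needs a source which is Lipschitz in time.

Here we treat convex Hamiltonians with any growth exponent $q>1$, together with
nondecreasing local couplings that may grow arbitrarily fast, such as $m^r$, $e^m$
or $\exp(e^m)$. For $q<5/2$, in particular in the quadratic case, every continuous
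nondecreasing $F(m)$ is allowed. The data are assumed regular. The proof uses only
the invariance of the problem in time, through two estimates. The first is the
almost scale invariant bound
$\|\partial v\|_\infty^q\le C_\varepsilon(1+\|f\|_\infty)^{1+\varepsilon}$ for the
HJ equation with a merely bounded source $f$. It is obtained by comparing $v$ with
its dilations in time on finitely many scales. The second compares an equilibrium
with a delayed copy of itself. It gives half a time derivative up to $t=0$ and
$t=T$, with a constant independent of the growth of $F$. The first estimate shows
that a high peak of the density cannot be very thin, and the second that it must be.

Several tools are borrowed. Testing the HJ equation against solutions of an FP
equation is the adjoint method of Evans \cite{Ev}, used for rough sources in
\cite{GPS2,CG1,CG2}. Regularity by comparison with time translates was developed
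for first order MFGs by Prosinski and Santambrogio \cite{PS} and by Graber and
M\'esz\'aros \cite{GM}. Our choice of a truncation level is a form of Borel's
growth lemma, and the uniqueness argument is that of \cite{LL}. The function spaces
and the linear $L^2$ theory come from \cite{ADLT2}.

The rest of this section fixes the setting and states the main theorem.
Sections~\ref{sec:heat} and~\ref{sec:FP} contain linear estimates for the heat and
FP equations. The gradient bound is proved in Section~\ref{sec:HJ} and the main
theorem in Section~\ref{sec:MFG}. Two classical parabolic estimates are recalled in
the appendix.

\subsection{Networks and function spaces}

As in \cite{ADLT2}, the network $\Gamma$ is a connected union of finitely many
closed segments $\Gamma_\alpha$, $\alpha\in\cA$, which meet only at their
endpoints, the vertices $\nu_i$, $i\in I$. We set
$\cA_i=\{\alpha:\nu_i\in\Gamma_\alpha\}$. Each edge is identified with
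$[0,\ell_\alpha]$ by arc length, and $\partial$ is the derivative in this
coordinate. Let $n_{i\alpha}=1$ if $\nu_i$ corresponds to $\ell_\alpha$, and
$n_{i\alpha}=-1$ if it corresponds to $0$. Then
$\partial_\alpha w(\nu_i)=n_{i\alpha}\partial w|_{\Gamma_\alpha}(\nu_i)$ is the
outward derivative. Functions are defined edge by edge, so they may have several
values at a vertex.

We are given positive numbers $\mu_\alpha$ and $\gamma_{i\alpha}$, and we write
$\mu$ for the function equal to $\mu_\alpha$ on $\Gamma_\alpha$. The Kirchhoff
conditions are
\begin{equation}\label{K}
\sum_{\alpha\in\cA_i}\gamma_{i\alpha}\mu_\alpha\partial_\alpha v(\nu_i)=0,
\qquad i\in I.
\end{equation}
The spaces $H^k(\Gamma)$ and $C^k(\Gamma)$ consist of the functions which are
continuous on $\Gamma$ and of class $H^k$, respectively $C^k$, on each closed edge.
We set
\begin{gather*}
V=H^1(\Gamma),\qquad D=\{v\in C^2(\Gamma): v\text{ satisfies }\eqref{K}\},\\
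W=\bigl\{w:\ w\text{ is $H^1$ on each edge, and }
w|_{\Gamma_\alpha}(\nu_i)/\gamma_{i\alpha}
\text{ does not depend on }\alpha\in\cA_i\bigr\}.
\end{gather*}
Let $\varphi\in W$ be affine on each edge, with
$\varphi|_{\Gamma_\alpha}(\nu_i)=\gamma_{i\alpha}$. It is positive, and
$w\mapsto w/\varphi$ is an isomorphism from $W$ onto $V$. If $v\in H^2(\Gamma)$
satisfies \eqref{K}, then
\begin{equation}\label{IBP}
-\int_\Gamma\mu\,\partial^2v\;w=\int_\Gamma\mu\,\partial v\,\partial w
\qquad\text{for all }w\in W.
\end{equation}
The set of probability densities on $\Gamma$ is $\cM$, and $Q=\Gamma\times(0,T)$.
For $0<\beta<1$, $\|\cdot\|_\beta$ is the largest of the norms in the parabolic
H\"older spaces $C^{\beta,\beta/2}(\Gamma_\alpha\times[0,T])$.

\subsection{The MFG system on $\Gamma$}

The following system is derived in \cite[Section 1]{ADLT2}:
\begin{equation}\label{MFG}
\begin{cases}
-\partial_tv-\mu\partial^2v+H(x,\partial v)=F(x,m)&\text{in the edges},\\
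\partial_tm-\mu\partial^2m-\partial\bigl(m\,\partial_pH(x,\partial v)\bigr)=0
&\text{in the edges},\\
\ds\sum_{\alpha\in\cA_i}\gamma_{i\alpha}\mu_\alpha\partial_\alpha v=0,\quad
\sum_{\alpha\in\cA_i}n_{i\alpha}
\bigl(\mu\partial m+m\,\partial_pH(x,\partial v)\bigr)|_{\Gamma_\alpha}=0
&\text{at }\nu_i,\\
v|_{\Gamma_\alpha}=v|_{\Gamma_{\alpha'}},\quad
m|_{\Gamma_\alpha}/\gamma_{i\alpha}=m|_{\Gamma_{\alpha'}}/\gamma_{i\alpha'}
&\text{at }\nu_i,\ \alpha,\alpha'\in\cA_i,\\
v(\cdot,T)=v_T,\quad m(\cdot,0)=m_0.
\end{cases}
\end{equation}

By a solution of $-\partial_tv-\mu\partial^2v=g$ on $(t_1,t_2)$, we always mean a
function $v\in L^2(t_1,t_2;H^2(\Gamma))\cap C([t_1,t_2];V)$ with
$\partial_tv\in L^2$, which satisfies the equation a.e.\ and \eqref{K} for a.e.\ $t$.
For a bounded function $b$, a solution of the \emph{FP equation with coefficient
$b$} is a function $\rho\in L^2(t_1,t_2;W)\cap C([t_1,t_2];L^2(\Gamma))$ with
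$\partial_t\rho\in L^2(t_1,t_2;V')$ and
\begin{equation}\label{FP}
\langle\partial_t\rho,\psi\rangle+\int_\Gamma(\mu\partial\rho+b\rho)\,\partial\psi=0
\qquad\text{for all }\psi\in V\text{ and a.e. }t.
\end{equation}

\subsection{Assumptions and main results}

\subsubsection{Running assumptions (H)}

\begin{itemize}
\item[] (Hamiltonian) The functions $H$ and $\partial_pH$ are continuous on each
$\Gamma_\alpha\times\R$, and $H$ is convex in $p$. There are $q>1$ and $C_0>0$ such that
\begin{equation}\label{growth}
C_0^{-1}|p|^q-C_0\le H(x,p)\le C_0(|p|^q+1).
\end{equation}
We set $q'=q/(q-1)$.
\item[] (Coupling) $F$ is continuous on each $\Gamma_\alpha\times[0,\infty)$.
\item[] (Data) $v_T\in D$, and $m_0\in W\cap\cM$ is Lipschitz continuous on each edge.
\end{itemize}

\subsubsection{Two classes of couplings}

\begin{itemize}
\item[(F1)] $|F(x,m)|\le C_1(1+m^r)$ for some $C_1>0$ and $0<r<q'$.
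\item[(F2)] $F$ is nondecreasing in $m$, there is $C_1>0$ such that
\begin{equation}\label{comp}
F(x,m)\le C_1(1+|F(y,m)|)\qquad\text{for all }x,y\in\Gamma,\ m\ge0,
\end{equation}
and at least one of the following holds:
\begin{itemize}
\item[(a)] there are $\kappa,m_1>0$ such that $m\mapsto m^{-\kappa}F(x,m)$ is
nondecreasing on $[m_1,\infty)$ for all $x$;
\item[(b)] $q<5/2$.
\end{itemize}
\end{itemize}
Together with (F2), we shall assume that
\begin{equation}\label{fisher}
\int_{\{m_0>0\}}|\partial m_0|^{q'}m_0^{1-q'}\,dx<\infty.
\end{equation}
This holds if $m_0$ is positive, and more generally if $m_0^{1/q'}$ is Lipschitz on
each edge.

\subsubsection{Definition of solutions and main result}

\begin{defn}
A \emph{bounded solution} of \eqref{MFG} is a pair $(v,m)$ with
$\partial v,m\in L^\infty(Q)$, $v(\cdot,T)=v_T$ and $m(\cdot,0)=m_0$, such that $m$
solves the FP equation with coefficient $\partial_pH(x,\partial v)$, and $v$ solves
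$-\partial_tv-\mu\partial^2v=F(x,m)-H(x,\partial v)$ on $(0,T)$.
\end{defn}

These are the weak solutions of \cite{ADLT2} for which $\partial v$ and $m$ are bounded.

\begin{thm}\label{main}
Let $T>0$ and assume (H).
\begin{itemize}
\item[(i)] (Existence) If (F1) holds, or if (F2) and \eqref{fisher} hold, then
\eqref{MFG} has a bounded solution.
\item[(ii)] (Uniqueness) If $F$ is nondecreasing in $m$, there is at most one
bounded solution.
\item[(iii)] (Regularity) Every bounded solution satisfies
$\|\partial v\|_\beta+\|m\|_\beta<\infty$ for all $\beta\in(0,1)$, and
$\partial_tv,\partial^2v\in L^s(Q)$ for all $s<\infty$. Suppose moreover that, on
each edge, $H$ is of class $C^3$ and $F$ is locally H\"older continuous. Then
$v,m\in C^{2,1}(\Gamma_\alpha\times(0,T))$ for all $\alpha$, and \eqref{MFG} holds
pointwise.
\end{itemize}
\end{thm}

\begin{rem}
Let $F=a(x)\Phi(m)+g(x)$, where $a>0$ and $g$ are continuous on each closed edge and
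$\Phi$ is continuous and nondecreasing. Then \eqref{comp} holds. Condition (a) holds
if $\Phi(m)=m^r$ with any $r>0$, or if $\Phi$ is convex and not constant.
Assumption (F1) involves no sign or monotonicity. For every $q$, it contains the
Lipschitz local couplings of \cite{ADLT2} and the aggregating couplings $-m^r$ in
the mass-subcritical range $r<q'$, for which see \cite{CG2}.
\end{rem}

\begin{rem}
The existence theorem of \cite{ADLT2} allows nonlocal couplings and rougher data
($m_0\in L^2$, $v_T\in V$), which we do not consider. We do not know whether (a) can
be dropped when $q\ge5/2$.
\end{rem}

Throughout, $c$ and $C$ are positive constants that may depend on the network, $T$,
$H$, $m_0$, $v_T$ and the auxiliary exponents. Any dependence on $F$ will be indicated.

\section{Preliminary: H\"older estimates for the heat equation on the network}
\label{sec:heat}

\begin{thm}[{\cite[Section 2]{ADLT2}}]\label{L1}
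For $g\in L^2(Q)$ and $v_T\in V$, the equation $-\partial_tv-\mu\partial^2v=g$ has a
unique solution with $v(\cdot,T)=v_T$. It satisfies
$\|v\|_{L^2(0,T;H^2(\Gamma))}+\|\partial_tv\|_{L^2(Q)}
\le C(\|g\|_{L^2(Q)}+\|v_T\|_V)$, with $C$ independent of $g$ and $v_T$.
\end{thm}

\begin{lem}\label{heat}
If $g\in L^\infty(Q)$ and $v_T\in D$, then $\partial_tv,\partial^2v\in L^s(Q)$ for
all $s<\infty$, and $\|\partial v\|_\beta\le C(1+\|g\|_\infty)$ for every
$\beta\in(0,1)$.
\end{lem}

\begin{proof}
Away from the vertices, this follows from Theorem~\ref{L1} and Lemma~\ref{A1}, after
reversing time. Near $\nu_i$, we use the standard splitting into even and odd parts.
On $\Gamma_\alpha$, $\alpha\in\cA_i$, take the coordinate
$y=\operatorname{dist}(x,\nu_i)/\sqrt{\mu_\alpha}\in[0,y_0)$, and call
$v_\alpha(y,t)$ the restriction of $v$. All the diffusion coefficients become $1$.
Consider
\begin{equation}\label{combv}
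\sum_{\alpha\in\cA_i}\gamma_{i\alpha}\sqrt{\mu_\alpha}\,v_\alpha
\qquad\text{and}\qquad v_\alpha-v_{\alpha'}\quad(\alpha,\alpha'\in\cA_i).
\end{equation}
At $y=0$, the first function has zero derivative by \eqref{K}, and the others
vanish. Extend the first evenly and the others oddly. The extensions solve heat
equations on $(-y_0,y_0)$, with sources bounded by $C\|g\|_\infty$. Their terminal
data are in $W^{2,\infty}$ because $v_T\in D$. Lemma~\ref{A1} applies to them, and
each $v_\alpha$ is a linear combination of the functions \eqref{combv}.
\end{proof}

\section{The Fokker-Planck equation}\label{sec:FP}

\begin{thm}[{\cite[Section 3]{ADLT2}}]\label{L2}
On a bounded time interval, the FP equation with a bounded coefficient $b$ and an
initial datum in $L^2(\Gamma)$ has a unique solution $\rho$. If the datum is in
$\cM$, so is $\rho(t)$ for all $t$. If $b_n\to b$ in $L^2$ and
$\sup_n\|b_n\|_\infty<\infty$, the corresponding solutions converge in $L^2$.
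\end{thm}

If $w\in L^2(t_1,t_2;V)$ and $\partial_tw\in L^2$, mollification in time shows that
$\int_\Gamma\rho w$ is absolutely continuous, with
\begin{equation}\label{product}
\frac d{dt}\int_\Gamma\rho w=\int_\Gamma\rho\,\partial_tw
-\int_\Gamma(\mu\partial\rho+b\rho)\,\partial w.
\end{equation}
We need two estimates in which the dependence on $b$ is explicit.

\begin{lem}\label{FPholder}
Let $m$ solve the FP equation with coefficient $b\in L^\infty(Q)$ and with $m_0$ as
in (H). Then $m$ is bounded, and $\|m\|_\beta\le C(1+\|bm\|_\infty)$ for every
$\beta\in(0,1)$, with $C$ independent of $b$.
\end{lem}

\begin{proof}
Testing \eqref{FP} with $m/\varphi$ and using Gronwall's lemma gives
$\|m\|_{L^2(0,T;W)}\le C(1+\|bm\|_{L^2(Q)})$. In the coordinates of the previous
proof, $\partial_tm_\alpha=\partial_y(\partial_ym_\alpha+h_\alpha)$ with
$|h_\alpha|\le C|bm|$. Let $z$ be one of the functions
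\[
\sum_{\alpha\in\cA_i}\sqrt{\mu_\alpha}\,m_\alpha,\qquad
\frac{m_\alpha}{\gamma_{i\alpha}}-\frac{m_{\alpha'}}{\gamma_{i\alpha'}},
\]
and let $h$ be the same combination of the $h_\alpha$. Each $m_\alpha$ is a linear
combination of these functions $z$. For the first one, take in \eqref{FP} the same
test function of $y$ on all the edges. This shows that $\partial_yz+h=0$ at $y=0$ in
the weak sense, and we extend $z$ evenly and $h$ oddly. The others vanish at $y=0$,
and we extend $z$ oddly and $h$ evenly. In both cases,
$z\in L^2(0,T;H^1(-y_0,y_0))$ and $\partial_tz=\partial_y(\partial_yz+h)$. Hence
\begin{equation}\label{prim}
Z(y,t)=\int_0^yz(\xi,0)\,d\xi+\int_0^t(\partial_yz+h)(y,t')\,dt'
\end{equation}
satisfies $\partial_yZ=z$, $\partial_tZ-\partial_y^2Z=h$,
$Z(\cdot,0)\in W^{2,\infty}$ and $\|Z\|_{L^2}\le C(1+\|bm\|_{L^2})$. The same
construction works inside the edges, without reflection. By Lemma~\ref{A1},
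\[
\|m\|_{1-3/s}\le C(1+\|bm\|_{L^s(Q)})\qquad\text{for }3<s<\infty,
\]
whenever the right hand side is finite. Since
$L^2(0,T;W)\cap L^\infty(0,T;L^2)\subset L^6(Q)$, we may take $s=6$. Thus $m$ is
bounded, and then every $s$ is allowed.
\end{proof}

\begin{lem}\label{flux}
Let $\rho$ solve the FP equation with coefficient $b$ on $(t_1,t_2)$, with a bounded
initial datum $\rho_0\in\cM$. With integrals over $\Gamma\times(t_1,t_2)$,
\[
\iint|\mu\partial\rho+b\rho|\le C(t_2-t_1)^{1/2}
\Bigl(\iint(1+b^2)\rho+\log(2+\|\rho_0\|_\infty)\Bigr)^{1/2},
\]
where $C$ does not depend on $t_1,t_2,b,\rho_0$.
\end{lem}

\begin{proof}
Set $n=\rho/\varphi\in L^2(t_1,t_2;V)$ and $\Theta(n)=(n+\delta)\log(n+\delta)-n$,
with $0<\delta<1$. Test \eqref{FP} with $\log(n+\delta)$; the chain rule is justified
by mollification in time. We obtain
\[
\frac d{dt}\int_\Gamma\varphi\,\Theta(n)
=-\int_\Gamma\bigl(\mu\varphi\,\partial n+(\mu\partial\varphi+b\varphi)n\bigr)
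\frac{\partial n}{n+\delta}
\le-c\int_\Gamma\frac{|\partial n|^2}{n+\delta}+C\int_\Gamma(1+b^2)\rho.
\]
We have $\Theta\ge-1$, and $\int_\Gamma\varphi\Theta(n)\le C\log(2+\|\rho_0\|_\infty)$
at time $t_1$. This bounds $\iint|\partial n|^2/(n+\delta)$. Since
$|\mu\partial\rho+b\rho|\le C(|\partial n|+(1+|b|)\rho)$ and $\int_\Gamma\rho=1$,
the Cauchy-Schwarz inequality concludes the proof.
\end{proof}

\section{The Hamilton-Jacobi equation}\label{sec:HJ}

In this section, we consider
\begin{equation}\label{HJ}
-\partial_tv-\mu\partial^2v+H(x,\partial v)=f,\qquad v(\cdot,T)=v_T.
\end{equation}

\begin{thm}\label{grad}
Assume (H) and let $\varepsilon>0$. There is a constant $C$ with the following
property. If $t_1\in[0,T)$, $N\ge1$, $|f|\le N$, and $v$ is a solution of \eqref{HJ}
on $(t_1,T)$ with $\partial v$ bounded, then
\[
\|\partial v\|_\infty^q\le CN^{1+\varepsilon}.
\]
\end{thm}

We always extend $v$ and $f$ by
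\begin{equation}\label{ext}
v(\cdot,t)=v_T,\qquad f(\cdot,t)=-\mu\partial^2v_T+H(\cdot,\partial v_T)
\qquad\text{for }t>T.
\end{equation}
Since $v_T\in D$, the equation and \eqref{K} then hold on $(t_1,\infty)$, and
$|f|\le C$ for $t>T$.

\subsection{Duality and stationary subsolutions}

Define
\[
L(x,p)=p\,\partial_pH(x,p)-H(x,p),\qquad
E(x,p,\xi)=H(x,\xi)-\xi\,\partial_pH(x,p)+L(x,p).
\]
We often omit $x$. By convexity, $E\ge0$. Convexity and \eqref{growth} also give
$c|p|^{q-1}-C\le|\partial_pH|\le C(1+|p|)^{q-1}$, and
$L=\sup_\xi\{\xi\partial_pH(x,p)-H(x,\xi)\}\ge c|\partial_pH|^{q'}-C$. With Young's
inequality, we get
\begin{equation}\label{LE}
c|p|^q-C\le L(p)\le C(1+|p|)^q,\qquad E(p,\xi)\ge c|p|^q-C(1+|\xi|^q).
\end{equation}

If $\rho$ solves the FP equation with any bounded coefficient $b$, then
\eqref{product} and \eqref{IBP} yield
\begin{equation}\label{dual}
\frac d{dt}\int_\Gamma\rho v=\int_\Gamma\rho\,\bigl(H(\partial v)-b\,\partial v-f\bigr).
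\end{equation}
For $b=\partial_pH(\partial v)$, the right hand side is
$-\int_\Gamma\rho(L(\partial v)+f)$. Integrate over $(t,T)$, first with this $b$ and
then with $b=0$. Since $\rho(t)\in\cM\cap L^2$ is arbitrary,
\begin{equation}\label{sup}
-C(1+\|f^-\|_\infty)\le v\le C(1+\|f^+\|_\infty).
\end{equation}

\begin{lem}\label{stat}
Let $A\ge1$. If $w\in H^2(\Gamma)$ satisfies \eqref{K} and
$-\mu\partial^2w+H(x,\partial w)\le A$ a.e., then $\|\partial w\|_\infty^q\le CA$.
\end{lem}

\begin{proof}
Parametrize an edge from either of its endpoints, and let $u$ be the derivative of
$w$. By \eqref{growth}, we can choose $c>0$ and $p_0=CA^{1/q}$ such that
\[
u'\ge c\,u^q\ \text{ a.e. on }\{u\ge p_0\},\qquad
p_0^{1-q}<c(q-1)\min_\alpha\ell_\alpha.
\]
Once $u$ exceeds $p_0$, it therefore increases until the end of the edge. If
$u(0)>p_0$, then $(u^{1-q})'\le-c(q-1)$ on the whole edge, which is impossible because
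$u^{1-q}>0$. Hence $\partial_\alpha w(\nu_i)\ge-p_0$ for all $i$ and $\alpha\in\cA_i$.
By \eqref{K}, it follows that $\partial_\alpha w(\nu_i)\le Cp_0$ for all such $i$ and
$\alpha$. In particular $u(\ell_\alpha)\le Cp_0$, and the monotonicity noted above gives
$u\le Cp_0$ on the edge. The opposite orientation bounds $-u$.
\end{proof}

\subsection{The gradient estimate}

Let $v$ be as in Theorem~\ref{grad}. After multiplying $N$ by a constant, we may assume
that $|f|\le N$ for $t>T$ as well. Set
\[
P=1+\|\partial v\|_\infty,\qquad K=P^{q-1},\qquad\Lambda=P^q=PK,\qquad
\theta=\frac1{2q'}.
\]
We may assume that $P\ge2$ and $P\ge1/\min_\alpha\ell_\alpha$. For $\sigma>0$, let
\[
\omega(\sigma)=\sup_{t,t'\ge t_1,\ |t-t'|\le\sigma}\|v(t')-v(t)\|_\infty,\qquad
a(\sigma)=\frac1\Lambda\Bigl(N+\frac{\omega(\sigma)}\sigma\Bigr).
\]
For $t_0\ge t_1$, the mean $\bar v=\sigma^{-1}\int_{t_0}^{t_0+\sigma}v(t)\,dt$ is in
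$H^2(\Gamma)$ and satisfies \eqref{K}. Jensen's inequality and Lemma~\ref{stat} give
\begin{equation}\label{mean}
-\mu\partial^2\bar v+H(\partial\bar v)\le\Lambda a(\sigma),\qquad
\|\partial\bar v\|_\infty^q\le C\Lambda a(\sigma).
\end{equation}
The next lemma transfers the smallness of $a$ from a time scale to a shorter one.

\begin{lem}\label{rec}
If $0<\tau\le\min(1,\sigma/2)$, then
\[
a(\tau)\le C\Bigl[a(\sigma)^\theta+\frac\sigma\tau\,\frac N\Lambda
+\Bigl(\frac{\log(P/\tau)}{\sigma K^2}\Bigr)^{1/2}\Bigr].
\]
\end{lem}

\begin{proof}
Fix $x_0\in\Gamma$, $t_0\ge t_1$ and $t,t'\in[t_0,t_0+\tau]$, in either order. Put
$t_2=t_0+\sigma$, and let $\bar v$ be as above. Let $\rho_0$ be the uniform probability
density on a segment of length $\tau/P$ containing $x_0$. Let $\rho$ solve the FP
equation on $(t,t_2)$ with coefficient $b=\partial_pH(\partial v)$ and $\rho(t)=\rho_0$,
and set $J=\mu\partial\rho+b\rho$. Double integrals are over $\Gamma\times(t,t_2)$, and
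the time variable is called $s$.

\emph{Step 1: bounds on the energy and on the flux.} By \eqref{dual}, \eqref{product},
\eqref{IBP} and \eqref{mean},
\[
\frac d{ds}\int_\Gamma\rho(v-\bar v)
=\int_\Gamma\rho\bigl(-L(\partial v)-f-\mu\partial^2\bar v+b\,\partial\bar v\bigr)
\le-\int_\Gamma\rho\,E(\partial v,\partial\bar v)+2\Lambda a(\sigma).
\]
Since $|v-\bar v|\le\omega(\sigma)$ on $[t_0,t_2]$, we get
$\iint\rho E(\partial v,\partial\bar v)\le4\sigma\Lambda a(\sigma)$. Let
$Y=(1+|\partial v|)^q/\Lambda$, so that $0\le Y\le1$. By \eqref{LE} and \eqref{mean},
\[
\iint\rho Y\le C\sigma\min(1,a(\sigma)).
\]
Moreover $|L(\partial v)|\le C\Lambda Y$ and
$1+b^2\le CK^2Y^{2/q'}\le CK^2Y^{1/q'}$. By H\"older's inequality,
$\iint(1+b^2)\rho\le C\sigma K^2a(\sigma)^{2\theta}$. Lemma~\ref{flux} now gives
\begin{equation}\label{step1}
\iint\rho\,|L(\partial v)|+P\iint|J|
\le C\sigma\Lambda a(\sigma)^\theta+CP\bigl(\sigma\log(P/\tau)\bigr)^{1/2}.
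\end{equation}

\emph{Step 2: dilation in time.} Let $k=(t_2-t')/(t_2-t)$, so that
$|k-1|\le2\tau/\sigma\le1$. Set $\tilde v(x,s)=v(x,t'+k(s-t))$, and define $\tilde f$
in the same way. Then $\tilde v(t)=v(t')$, $\tilde v(t_2)=v(t_2)$ and
$\partial_s\tilde v=k(-\mu\partial^2\tilde v+H(\partial\tilde v)-\tilde f)$. By
\eqref{product} and \eqref{IBP},
\[
\frac d{ds}\int_\Gamma\rho\tilde v=(k-1)\int_\Gamma J\,\partial\tilde v
+k\int_\Gamma\rho\bigl(H(\partial\tilde v)-b\,\partial\tilde v-\tilde f\bigr).
\]
Since $E\ge0$, we have $H(\partial\tilde v)-b\partial\tilde v\ge-L(\partial v)$.
Subtracting \eqref{dual}, we find
\[
\frac d{ds}\int_\Gamma\rho(\tilde v-v)
\ge-\frac{2\tau}\sigma\int_\Gamma\bigl(P|J|+\rho|L(\partial v)|\bigr)-3N.
\]
Integrate over $(t,t_2)$ and use \eqref{step1}. Since $v(t)$ and $v(t')$ oscillate by at
most $\tau$ on the support of $\rho_0$,
\[
v(x_0,t')-v(x_0,t)\le2\tau+3N\sigma+C\tau\Lambda a(\sigma)^\theta
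+C\tau P\Bigl(\frac{\log(P/\tau)}\sigma\Bigr)^{1/2}.
\]
The right hand side therefore bounds $\omega(\tau)$. Dividing by $\tau\Lambda$ proves
the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{grad}]
Fix $\eta\in(0,1/3)$ such that $(1-3\eta)^{-1}\le1+\varepsilon$. If
$N\ge\Lambda K^{-3\eta}$, then $N\ge\Lambda^{1-3\eta}$ and we are done. Assume from now
on that $N\le\Lambda K^{-3\eta}$. We show that $P$ is bounded by a constant. Below,
$o(1)$ denotes quantities that tend to $0$ as $P\to\infty$, uniformly in $t_1,N,f,v$.

Let $\tau_j=K^{-2-\eta+2\eta j}$, and let $n$ be the least integer with
$2\eta n\ge2+\eta$. It depends only on $\eta$. Since $\tau_n\ge1$, \eqref{sup} gives
$a(\tau_n)\le CN/\Lambda=o(1)$. For $0\le j<n$ and $P$ large, Lemma~\ref{rec} applies with
$\tau=\tau_j$ and $\sigma=\tau_{j+1}\ge K^{-2+\eta}$. It gives
\[
a(\tau_j)\le C\bigl[a(\tau_{j+1})^\theta+K^{-\eta}+(K^{-\eta}\log K)^{1/2}\bigr].
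\]
After $n$ steps, $a(\tau_0)=o(1)$. By \eqref{mean}, for every $t_0\ge t_1$, the mean
$\bar v$ of $v$ over $(t_0,t_0+\tau_0)$ satisfies $\|\partial\bar v\|_\infty=o(1)P$.

Choose $\beta<1$ with $\beta(2+\eta)>2$. We apply Lemma~\ref{heat} to
$g=f-H(\partial v)$, extended by $0$ for $t<t_1$. Since $|g|\le C\Lambda$ and $v$ does not
depend on $t$ for $t\ge T$,
\[
\|\partial v(t_0)-\partial\bar v\|_\infty\le C\Lambda\tau_0^{\beta/2}
=CPK^{1-\beta(2+\eta)/2}=o(1)P.
\]
As $t_0$ is arbitrary, $P-1\le o(1)P$. This bounds $P$.
\end{proof}

\section{Existence, uniqueness and regularity for the MFG system}\label{sec:MFG}

We shall solve \eqref{MFG} with the truncated coupling
\[
F_S(x,m)=F(x,\min(m,S)),
\]
and show that $m\le S$ when the level $S$ is suitably chosen.

\subsection{Bounded couplings}

\begin{prop}\label{bdd}
Assume (H). If $F$ is bounded, then \eqref{MFG} has a bounded solution.
\end{prop}

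\begin{proof}
Let $n$ be larger than $\|\partial v_T\|_\infty$ and larger than the bound on
$\|\partial v\|_\infty$ given by Theorem~\ref{grad} for $N=1+\sup|F|$ and
$\varepsilon=1$. Let $\pi$ be the projection of $\R$ onto $[-n,n]$. Given
$\hat v\in L^2(0,T;V)$, let $m$ solve the FP equation with coefficient
$\partial_pH(x,\pi(\partial\hat v))$ and datum $m_0$. Then let $v$ solve
\[
-\partial_tv-\mu\partial^2v=F(x,m)-H(x,\pi(\partial\hat v)),\qquad v(T)=v_T.
\]
By Theorems~\ref{L1} and~\ref{L2} and dominated convergence, $\hat v\mapsto v$ is
continuous in $L^2(0,T;V)$. The source is uniformly bounded, so the range is relatively
compact by the Aubin-Lions lemma. Schauder's theorem provides a fixed point $v$.

By Lemmas~\ref{heat} and~\ref{FPholder}, $\partial v$ and $m$ are continuous on each
$\Gamma_\alpha\times[0,T]$. Suppose that $\|\partial v(t)\|_\infty\ge n$ at some time, and
let $t_1<T$ be the last such time. Then $v$ solves \eqref{HJ} on $(t_1,T)$ with
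$f=F(x,m)$, and Theorem~\ref{grad} contradicts the choice of $n$. Hence
$\pi(\partial v)=\partial v$.
\end{proof}

From now on, we set $m(\cdot,t)=m_0$ for $t<0$. Given $\eta\in(0,1)$ and $N\ge1$, we write
\begin{equation}\label{scales}
\delta=N^{-\eta},\qquad d=N^{-1/q'-3\eta}.
\end{equation}

\begin{lem}\label{peak}
For each $\eta\in(0,1)$ there is $N_0$, independent of $F$, with the following property.
Let $N\ge N_0$ and $|F|\le N$, and let $(v,m)$ be a bounded solution with
$M=\|m\|_\infty\ge1$. Then there are a segment $X$ of length $d$, contained in an edge,
and $t_0\in[0,T]$ such that
\[
m\ge(1-\delta/2)M\qquad\text{on }\ \cC=X\times[t_0-d^2,t_0].
\]
\end{lem}

\begin{proof}
Theorem~\ref{grad} gives $|\partial_pH(\partial v)|\le CN^{1/q'+\eta}$. By
Lemma~\ref{FPholder}, $\|m\|_\beta\le CN^{1/q'+\eta}M$, and the extension to $t<0$
preserves this bound. Choose $\beta<1$ with $\beta(1/q'+3\eta)>1/q'+2\eta$. Then
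$N^{1/q'+\eta}d^\beta/\delta\to0$ as $N\to\infty$. It suffices to take a maximum point
$(x_0,t_0)$ of $m$ and a segment $X\ni x_0$ in the corresponding edge.
\end{proof}

\subsection{An estimate for translations in time}

When $F$ is nondecreasing in $m$, we set $G(x,s)=\int_0^sF(x,\xi)\,d\xi$ and
\begin{equation}\label{breg}
B(x,s,s')=G(x,s)-G(x,s')-F(x,s')(s-s')
=\int_{s'}^s\bigl(F(x,\xi)-F(x,s')\bigr)d\xi\ge0.
\end{equation}
Let $s_*=1+\|m_0\|_\infty$ and $F_*=\max\{|F(x,s)|:x\in\Gamma,\ s\le s_*\}$. Note that
$F\ge-F_*$.

\begin{prop}\label{shift}
Assume (H) and \eqref{fisher}, and let $F$ be nondecreasing in $m$. Let $(v,m)$ be a
bounded solution, with $v$ extended by \eqref{ext}. Then, for $0<\tau\le T$,
\begin{equation}\label{shiftest}
\iint_QB\bigl(m(t-\tau),m(t)\bigr)
+\iint_Qm(t)\,E\bigl(\partial v(t),\partial v(t+\tau)\bigr)
+\int_{T-\tau}^T\int_\Gamma|G(m)|\le C\tau.
\end{equation}
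Moreover,
\begin{equation}\label{energy}
\sup_t\|v(t)\|_{L^1(\Gamma)}+\iint_Q|\partial v|^q\le C.
\end{equation}
The constant $C$ depends on $F$ only through $F_*$.
\end{prop}

\begin{proof}
Let $f=F(x,m)$ on $Q$, extended by \eqref{ext}, and let $E_\tau$ stand for
$E(\partial v(t),\partial v(t+\tau))$. Apply \eqref{dual} with $\rho=m$, both to $v$ and to
$v(\cdot,\cdot+\tau)$. These two functions coincide at $t=T$, so
\[
\iint_QmE_\tau+\iint_Qm(t)\bigl(f(t)-f(t+\tau)\bigr)
=\int_\Gamma m_0\bigl(v(0)-v(\tau)\bigr).
\]
Since $|f|\le C$ for $t>T$, we have
$\iint_Qm(t)f(t+\tau)\le\int_\tau^T\int_\Gamma m(t-\tau)f(t)+C\tau$. Next, test the HJ
equation with $m_0\in W$:
\[
\int_\Gamma m_0\bigl(v(0)-v(\tau)\bigr)
=\int_0^\tau\int_\Gamma\bigl(m_0f-m_0H(\partial v)-\mu\,\partial m_0\,\partial v\bigr)
\le\int_0^\tau\int_\Gamma m_0f+C\tau.
\]
Here we used \eqref{growth}, \eqref{fisher}, the fact that $\partial m_0=0$ a.e.\ on
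$\{m_0=0\}$, and Young's inequality
$\mu|\partial m_0||\partial v|\le C_0^{-1}m_0|\partial v|^q
+C|\partial m_0|^{q'}m_0^{1-q'}$ on $\{m_0>0\}$. Altogether,
\begin{equation}\label{raw}
\iint_QmE_\tau+\iint_Qf(t)\bigl(m(t)-m(t-\tau)\bigr)\le C\tau.
\end{equation}
By \eqref{breg}, the second integral equals
\[
\iint_QB\bigl(m(t-\tau),m(t)\bigr)+\int_{T-\tau}^T\int_\Gamma G(m)
-\tau\int_\Gamma G(m_0).
\]
As $|G(m)|\le G(m)+2F_*m$ and $G(m_0)\le F_*m_0$, this proves \eqref{shiftest}.

Take $\tau=T$ in \eqref{raw}. By conservation of mass, $\iint_Q(f+F_*)(m-m_0)\le C$.
Where $m\le s_*$, both factors are bounded. Where $m>s_*$, we have $f+F_*\ge0$ and
$m-m_0\ge1$. Hence $\iint_Q|f|\le C$. Testing the HJ equation with $\varphi$ gives
\[
\int_\Gamma\varphi\,v(t)
+\int_t^T\int_\Gamma\bigl(\varphi H(\partial v)+\mu\,\partial\varphi\,\partial v\bigr)
=\int_\Gamma\varphi\,v_T+\int_t^T\int_\Gamma\varphi f\le C.
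\]
The second integrand on the left is at least $c|\partial v|^q-C$, and $v\ge-C$ by
\eqref{sup}. This proves \eqref{energy}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

In the existence proofs, constants may depend on $F$, but not on the level $S$.

\begin{proof}[Proof of existence under (F1)]
Choose $\eta\in(0,1)$ with $r(1/q'+3\eta)<1$. For $S$ large, let $(v,m)$ be given by
Proposition~\ref{bdd} for the coupling $F_S$, and set $N=C_1(1+S^r)$. If
$\|m\|_\infty>S$, then Lemma~\ref{peak} and $\int_\Gamma m=1$ give $Sd\le2$. This reads
$S\le CS^{r(1/q'+3\eta)}$, which is false for large $S$. Hence $m\le S$, and $(v,m)$
solves \eqref{MFG}.
\end{proof}

\begin{proof}[Proof of existence under (F2)]
The function $\bar F(s)=\max_xF(x,s)$ is continuous and nondecreasing. If it is bounded,
Proposition~\ref{bdd} applies. We therefore assume that $\bar F(s)\to\infty$. Let
$\eta\in(0,1)$ be a small number, depending only on $q$, to be fixed in Step 2 or Step 3.

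\emph{Step 1: choice of the level.} For large integers $k$, let
$s_k=\min\{s:\bar F(s)=2^k\}$. Then $s_k\to\infty$. There are infinitely many $k$ such
that $s_{k-1}\le(1-2^{-\eta k})s_k$. Indeed, otherwise $(s_k)$ would be bounded, because
$\prod_{k\ge1}(1-2^{-\eta k})^{-1}<\infty$. Take such a $k$, as large as needed. Set
$N=2^k$ and $S=s_k$, and define $\delta,d$ by \eqref{scales}. Then $|F_S|\le N$,
$(1-\delta)S>s_*$ and $\bar F((1-\delta)S)\ge N/2$. By \eqref{comp} and $F\ge-F_*$,
\begin{equation}\label{level}
F_S(x,s)\ge c_1N\qquad\text{for }x\in\Gamma,\ s\ge(1-\delta)S,
\end{equation}
where $c_1=1/(4C_1)$.

Let $(v,m)$ be a bounded solution for the coupling $F_S$. Below, $f=F_S(x,m)$, and $G$ and
$B$ are built from $F_S$. The constant in Proposition~\ref{shift} does not depend on $k$.
It is enough to prove that $m\le S$. Suppose the contrary. By Lemma~\ref{peak},
\begin{equation}\label{top}
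m\ge(1-\delta/2)S\qquad\text{on }\ \cC=X\times[t_0-d^2,t_0],\qquad|X|=d.
\end{equation}
Since $m_0<(1-\delta)S$, we have $t_0-d^2>0$. We show that \eqref{top} is impossible for
large $k$.

\emph{Step 2: case (a).} Fix $\eta<1/(5q)$. For $(1-\delta)S\le s'\le s\le S$,
assumption (a) and \eqref{level} give
\[
F(x,s)-F(x,s')\ge F(x,s')\bigl((s/s')^\kappa-1\bigr)\ge c_1\kappa N\,\frac{s-s'}S.
\]
Let $\chi$ be the continuous function equal to $0$ on $[0,(1-\delta)S]$, equal to $1$ on
$[S,\infty)$, and affine in between. Then $F_S(x,\cdot)-c_1\kappa N\delta\chi$ is
nondecreasing. Since $0\le\delta S\chi'\le1$ and $S\ge1$, \eqref{breg} yields
\[
B(x,s,s')\ge c_1\kappa N\delta\int_{s'}^s\bigl(\chi(\xi)-\chi(s')\bigr)d\xi
\ge cN\delta^2|\chi(s)-\chi(s')|^2\qquad\text{for all }s,s'\ge0.
\]
The function $h(t)=\|\chi(m(t))\|_{L^2(\Gamma)}$ vanishes for $t\le0$. By
\eqref{shiftest},
\begin{equation}\label{besov}
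\int_{-\infty}^T|h(t)-h(t-\tau)|^2dt\le CN^{2\eta-1}\tau,\qquad0<\tau\le T.
\end{equation}
Let $h_\tau$ be the mean of $h$ over $(t_0-\tau,t_0)$. For $\tau\le T$, the Cauchy-Schwarz
inequality gives
\[
h_\tau-h_{2\tau}=\frac1{2\tau}\int_{t_0-\tau}^{t_0}\bigl(h(t)-h(t-\tau)\bigr)dt
\le CN^{\eta-1/2}.
\]
For $\tau\ge T$, we have $h_\tau\le T^{-1}\int_0^Th\le CN^{\eta-1/2}$, by \eqref{besov}
with the shift $T$. Starting from $\tau=d^2$, at most $C\log N$ doublings are needed to
reach $T$. Hence $h_{d^2}\le CN^{\eta-1/2}\log N$. On the other hand, \eqref{top} implies
$h_{d^2}\ge\sqrt d/2$. It follows that $N^{1/q-5\eta}\le C(\log N)^2$, which is false for
large $N$.

\emph{Step 3: case (b).} Here $F$ may have long flat parts. We show that $f$ stays large
after time $t_0$ for longer than the HJ equation permits. Since $q<5/2$, we have
$2-3/q<1-1/(2q)<2/q$. We can therefore fix $\lambda>0$ and $e_0\in(0,1)$ such that
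\begin{equation}\label{expo}
2-\frac3q-\lambda\le-e_0,\qquad\frac\lambda2-\frac1q\le-e_0,\qquad
\frac1{2q}+\lambda\le1-e_0.
\end{equation}
Fix $\eta<e_0/(14q)$, and set $\sigma=N^{-\lambda}$ and
$\Omega=\{(x,t)\in Q:f(x,t)\ge c_1N/2\}$.

Let $0<\tau<\sigma$ and $(x,t)\in\cC$, and suppose that $(x,t+\tau)\notin\Omega$. If
$t+\tau<T$, then $m(x,t+\tau)<(1-\delta)S$, and \eqref{breg}, \eqref{level}, \eqref{top}
give
\[
B\bigl(x,m(x,t),m(x,t+\tau)\bigr)\ge c_1N\delta S/4.
\]
If $t+\tau\ge T$, then $t\in[T-\tau,T]$ and
$G(x,m(x,t))\ge(c_1N\delta/2-F_*)S\ge cN\delta$. By \eqref{shiftest}, for each $\tau$ the
set of such points $(x,t)$ has measure at most $C\tau/(N\delta)$. Integrate in $\tau$ and use
Fubini's theorem. We find $t_1\in[t_0-d^2,t_0]$ such that the rectangle
$R=X\times(t_1,t_1+\sigma)$ satisfies
\begin{equation}\label{frac}
\frac{|R\setminus\Omega|}{|R|}\le\frac{C\sigma}{N\delta d^3}
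=CN^{2-3/q-\lambda+10\eta}\le CN^{-e_0+10\eta}.
\end{equation}
If $R$ extends beyond $T$, we use the convention \eqref{ext}.

We next estimate $\partial v$ on $R$. On $\Omega$ we have $f>F_*$, hence $m\ge1$. By
\eqref{shiftest} and \eqref{LE}, for $0<\tau\le T$,
\[
\iint_{R\cap\Omega}|\partial v|^q
\le C\tau+C\iint_R\bigl(1+|\partial v(x,t+\tau)|^q\bigr)dx\,dt.
\]
Average over $\tau\in(0,\sqrt\sigma)$. By \eqref{energy}, the right hand side becomes at
most $C\sqrt\sigma$. On $R\setminus\Omega$, we use \eqref{frac} and the bound
$|\partial v|^q\le CN^{1+\eta}$ of Theorem~\ref{grad}. With \eqref{expo}, we obtain
\begin{equation}\label{gradR}
\frac1{|R|}\iint_R|\partial v|^q\le\frac C{d\sqrt\sigma}+CN^{1-e_0+11\eta}
\le CN^{1-e_0+11\eta}.
\end{equation}
Furthermore,
$\|v(t)\|_\infty^2\le C\|v(t)\|_{L^1}(\|v(t)\|_{L^1}+\|\partial v(t)\|_\infty)$, so
\eqref{energy} gives $\|v\|_\infty\le CN^{1/(2q)+\eta}$.

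Let $\zeta:X\to[0,1]$ vanish at the endpoints of $X$, be equal to $1$ on its middle half,
and satisfy $|\partial\zeta|\le4/d$. The HJ equation gives
\[
\iint_R\zeta f=\int_X\zeta\bigl(v(t_1)-v(t_1+\sigma)\bigr)
+\iint_R\bigl(\mu\,\partial v\,\partial\zeta+\zeta H(\partial v)\bigr).
\]
By \eqref{frac} and $f\ge-C$, the left hand side is at least $cN|R|$. Divide by
$|R|=d\sigma$, and use \eqref{gradR}, H\"older's inequality and \eqref{expo}:
\[
cN\le C\Bigl(\frac{N^{1/(2q)+\eta}}\sigma+\frac{N^{(1-e_0+11\eta)/q}}d
+N^{1-e_0+11\eta}\Bigr)\le CN^{1-e_0/q+14\eta}.
\]
This is false for large $N$. The proof of (i) is complete.
\end{proof}

\begin{proof}[Proof of uniqueness]
Let $(v_1,m_1)$ and $(v_2,m_2)$ be bounded solutions, and let $f_j=F(x,m_j)$. If $\rho$
solves the FP equation with coefficient $\partial_pH(\partial v_1)$, then \eqref{dual} gives
\begin{equation}\label{uniq}
\frac d{dt}\int_\Gamma\rho(v_2-v_1)
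=\int_\Gamma\rho\bigl(E(\partial v_1,\partial v_2)+f_1-f_2\bigr).
\end{equation}
Take $\rho=m_1$, add the symmetric identity for $m_2$, and integrate over $(0,T)$. The
boundary terms cancel, and $E\ge0$ gives $\iint_Q(m_1-m_2)(f_1-f_2)\le0$. The integrand is
nonnegative, so it vanishes a.e. This implies $f_1=f_2$ a.e. Now integrate \eqref{uniq} over
$(t,T)$, with an arbitrary $\rho(t)\in\cM\cap L^2$. We get $v_2\le v_1$, and $v_1=v_2$ by
symmetry. Finally, $m_1=m_2$ by Theorem~\ref{L2}.
\end{proof}

\begin{proof}[Proof of regularity]
The first assertion follows from Lemmas~\ref{heat} and~\ref{FPholder}. Under the additional
assumptions, $F(x,m)-H(x,\partial v)$ is in $C^{\beta,\beta/2}$ on each edge for some
$\beta\in(0,1)$. The statements below hold on the closed edges, locally in $0<t<T$.

Lemma~\ref{A2}, applied inside the edges and to the functions \eqref{combv}, gives
$v\in C^{2+\beta,1+\beta/2}$. Hence
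$b=\partial_pH(x,\partial v)\in C^{1+\beta,(1+\beta)/2}$. The functions $Z$ in \eqref{prim}
are odd or even. On $y\ge0$, they thus solve a heat equation with a H\"older source and a
homogeneous Dirichlet or Neumann condition. By Lemma~\ref{A2},
$Z\in C^{2+\beta,1+\beta/2}$. It follows that $m$, and then $h$, belong to
$C^{1+\beta,(1+\beta)/2}$. Finally, $\partial_tz-\partial_y^2z=\partial_yh$, with $z=0$ or
$\partial_yz=-h$ at $y=0$. A last application of Lemma~\ref{A2} gives
$m\in C^{2+\beta,1+\beta/2}$. Integrating by parts in \eqref{FP} yields the flux condition
at the vertices.
\end{proof}

\appendix
\section{Some parabolic estimates in one dimension}

The following local estimates for the heat equation are classical; see
\cite[Chapter IV, \S\S5, 9, 10, and Chapter II, Lemma 3.3]{LSU}.

\begin{lem}\label{A1}
Let $U'\Subset U$ be bounded open intervals, and let $3<s<\infty$. Suppose that
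$Z\in W^{2,1}_2(U\times(0,T))$ solves $\partial_tZ-\partial_y^2Z=h$, with $h\in L^s$ and
$Z(\cdot,0)\in W^{2,\infty}(U)$. Then, with $\beta=1-3/s$,
\[
\|Z\|_{W^{2,1}_s(U'\times(0,T))}
+\|\partial_yZ\|_{C^{\beta,\beta/2}(\overline{U'}\times[0,T])}
\le C\bigl(\|h\|_{L^s}+\|Z(\cdot,0)\|_{W^{2,\infty}}+\|Z\|_{L^2}\bigr).
\]
\end{lem}

\begin{lem}\label{A2}
Let $0<\beta<1$, and let $Z\in L^2(0,T;H^1(0,y_0))$ be a weak solution of
$\partial_tZ-\partial_y^2Z=h$, with
$h\in C^{\beta,\beta/2}_{\rm loc}([0,y_0)\times(0,T))$. Assume that at $y=0$ either $Z=0$, or
$\partial_yZ=k$ with $k\in C^{(1+\beta)/2}_{\rm loc}(0,T)$. Then
$Z\in C^{2+\beta,1+\beta/2}_{\rm loc}([0,y_0)\times(0,T))$. In $(0,y_0)\times(0,T)$, the
conclusion holds without any boundary condition.
\end{lem}

\end{document}
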